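# A Square-Root Law for Attacking Sign Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many signs an attacker must remove from a signed network when the defender knows the attack and may use any prediction method. The signs follow two hidden factions, with independent noise and signal strength $\theta$. We show that the budget is governed by the sum of the square roots of greedily computed link tallies. For every network with $m$ links and every target set, this sum gives the cost of making the published signs look like fair coins independent of the targets. The bounds match up to factors $m^{\varepsilon}$ and $\log m$, an additive $O(\log m)$, and a rescaling of $\theta$ by a constant depending only on $\varepsilon$. For the weaker goal of hiding one sign, we prove the same law with Katz tallies, up to a logarithmic factor and a polylogarithmic rescaling of $\theta$. Here all nodes other than the two ends of the target must have degree at most $c/(\theta^2\ln m)$, and the lower bound is attained by a polynomial-time predictor. The attacks are not claimed to run in polynomial time.**

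## I. Introduction

Following work on evading link prediction [1], Godziszewski et al. [2] introduced the problem of hiding the signs of target links by removing the signs of other links. They proved NP-hardness for local similarity measures and for the Signed Katz measure [3], and proposed the greedy Tally heuristic. Zhou et al. [4] later attacked several predictors at once by reducing the fraction of balanced triangles. Each of these attacks is aimed at a fixed statistic. A defender can switch to another statistic, or draw conclusions from which signs are missing. This leaves open how large a budget is needed to defeat *every* method.

Without an attacker, percolation bounds what any method can learn on an arbitrary graph [5], [6]. With an attacker, there is a developed theory of robust inference in random block models [7]–[9]. Closest to our question, Hopkins and Li [10] hide the root of a regular tree by a coupling that changes a small fraction of the leaves. We know of no earlier result that bounds the attacker's budget from both sides on an arbitrary network.

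We obtain such bounds from a variant of the Tally rule. Repeatedly take out the link with the largest tally, and record the tallies $t_1\ge t_2\ge\dots$. The budget is governed by $\sum_i\sqrt{t_i}$ in two settings.

- **Every network and every target set** (Theorem 1). The attacker must make the published signs look like pure noise, which neutralizes all similarity measures at once. The tally of a link is its probability of lying on a cycle in a random subnetwork of density about $\theta^2$. The bounds match up to factors $m^\varepsilon$ and $\log m$, an additive logarithm, and a rescaling of $\theta$ that depends only on $\varepsilon$.
- **One target, with all other nodes of degree at most $c/(\theta^2\ln m)$** (Theorems 2 and 3). The attacker only has to hide the target sign, and tallies are Katz weights. A linear-programming version of Signed Katz is nearly as robust as any predictor, up to a logarithmic factor and a polylogarithmic rescaling of $\theta$.

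Rescaling $\theta$ can change these sums substantially when long cycles or walks dominate. Also, the first goal is stronger than hiding alone. For hiding alone on unrestricted networks we prove only the partial result in Corollary 1.

## II. Background

Let $G=(V,E)$ be a network with $m\ge3$ links, where parallel links are allowed. We use the noisy balance model of [11]. Each node $i$ has an independent uniform *faction* $x_i\in\{\pm1\}$. For a pair $e=\{i,j\}$ put $x_e=x_ix_j$. The sign of a link is
$$\sigma_e=x_e\xi_e,$$
where the $\xi_e\in\{\pm1\}$ are independent with mean $\theta\in(0,1]$, the *signal*.

A *$p$-random subset* keeps each element independently with probability $p$. We write $D(\cdot\|\cdot)$ for relative entropy in nats and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letters $c,C$ denote positive absolute constants. A variable $X$ has *variance proxy* $v$ if $\ln\mathbb E e^{\lambda(X-\mathbb EX)}\le\lambda^2v/2$ for all $\lambda$. We use three known results.

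- **Hypercontractivity** [12, Ch. 10]. Consider functions of independent signs that take each value with probability at least $1/4$, expanded in products of the standardized signs. If $q\ge4$ and $0\le\varrho\le1/(2\sqrt q)$, then multiplying each degree-$d$ term by $\varrho^d$ is a contraction from $L^2$ to $L^q$.

- **Displacement convexity** (Cordero-Erausquin, Sturm and Villani; the last theorem of [13]). Every norm on $\mathbb R^n$, with Lebesgue measure, satisfies the condition $CD(0,n)$ and hence $CD(0,\infty)$. For a strictly convex norm, geodesics are segments, so this gives the following. Any two laws with bounded, compactly supported densities have a coupling $(Z,Z')$ that minimizes $\mathbb E\|Z-Z'\|^2$ and satisfies
$$\mathsf h((1-\lambda)Z+\lambda Z')\ge(1-\lambda)\mathsf h(Z)+\lambda\mathsf h(Z')\qquad(0\le\lambda\le1),$$
where $\mathsf h$ is differential entropy.

- **Concentration and coupling** [14]. A function of independent variables with bounded differences $c_i$ has variance proxy $\sum c_i^2/4$. An $\ell$-Lipschitz function under a density $e^{-U}$ with $\nabla^2U\succeq I$ has variance proxy $\ell^2$. If all Hamming 1-Lipschitz functions have variance proxy $v$ under $\nu$, then any law $\nu'$ can be coupled with $\nu$ at expected Hamming distance at most $\sqrt{2vD(\nu'\|\nu)}$.

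## III. Attack Model

The *target set* $H$ is a set of pairs of nodes, with secret signs $x_H=(x_e)_{e\in H}$. An *attack with budget $k$* is a randomized rule that sees $\sigma$ and $x_H$ and removes at most $k$ signs from $E$. The result is the *view*. The defender sees the view, including the positions of the removed signs, and knows $G$, $H$, $\theta$ and the rule.

Call a view *neutral* if it is obtained from independent fair signs by removing a random set, where the signs, the set and $x_H$ are independent. In a neutral view every similarity score is distributed as in a randomly signed network, and nothing is revealed about the targets.

**Problem 1** (NEUTRALIZING ALL MEASURES)**.** *Given $(G,H,\theta)$, find the least budget $\kappa(G,H,\theta)$ of an attack for which the pair $(x_H,\text{view})$ is within total variation distance $m^{-2}$ of a pair whose view is neutral.*

The second problem protects only the secret.

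**Problem 2** (HIDING FROM ALL PREDICTORS)**.** *Given $G$, $\theta$ and one target $\{u,v\}$, find the least budget of an attack under which every predictor of $x_ux_v$ errs with probability at least $2/5$.*

Both are coupling problems in Hamming distance. The link between attacks and couplings is well known; see [10], [15].

## IV. The Tally Order

Let $F$ be a function on subsets of $E$ with $F(\emptyset)=0$. The *tally* of $e\in A$ is $t(e,A)=F(A)-F(A\setminus e)$. We assume that tallies are non-negative and non-decreasing in $A$, and put $t(A)=\max_{e\in A}t(e,A)$.

**Algorithm 1** Tally order

```
A_1 := E
for i = 1, ..., m do
    e_i := any link of A_i with the largest tally t(e, A_i)
    t_i := t(e_i, A_i);   A_{i+1} := A_i \ {e_i}
```

Thus $t_1\ge t_2\ge\dots$ and $F(A_i)=\sum_{j\ge i}t_j$. We set $A_i=\emptyset$ for $i>m$. We use two choices of $F$.

- **Cycle tallies.** Let $G/H$ be $G$ with the two nodes of each target pair identified, keeping loops and parallel links. Let $N_p(A)$ be the expected cycle rank in $G/H$ of a $p$-random subset of $A$. Let $\tau_p(e,A)$ be the probability that this subset connects the ends of $e$ in $G/H$. The tally for $F=N_p$ is $t_p(e,A)=p\,\tau_p(e,A\setminus e)$. Define
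$$\Lambda(p)=\sum_{i=1}^m\sqrt{t_i},\qquad\text{with }\Lambda(p)=\Lambda(1)\text{ for }p>1.$$

- **Katz tallies.** Let $K_\beta(A)$ be the sum of $\beta^{\text{length}}$ over the walks from $u$ to $v$ in $A$ whose interior avoids $u$ and $v$. The tally for $F=K_\beta$ is the weight of those walks that use $e$. Define
$$\Lambda^*(\beta)=\sum_{i:\,K_\beta(A_i)>1}\sqrt{t_i}.$$

**Lemma 1.** *Suppose that $F(A_i)\le R\sqrt{t_i}$ for all $i\le n$. Then $F(A_i)\le R^2/i$ and $t_i\le4R^2/i^2$ for $i\le n$. Consequently $\sum_{i\le n}\sqrt{t_i}\le4R\ln m$.*

*Proof.* Write $r_i=F(A_i)$. Since $t_1\le r_1$, we have $r_1\le R^2$. While $r_{i+1}>0$,
$$1/r_{i+1}-1/r_i\ge t_i/r_i^2\ge1/R^2.$$
Hence $r_i\le R^2/i$. Finally, $(i/2)t_i\le r_{\lceil i/2\rceil}\le2R^2/i$. □

## V. The Cost of Neutralizing All Measures

**Theorem 1.** *For every network $G$, every target set $H$, and all $\theta,\varepsilon\in(0,1]$,*
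$$\frac{c\,\Lambda(c\,\varepsilon^{20}\theta^2)}{m^{\varepsilon}\ln m}-1\ \le\ \kappa(G,H,\theta)\ \le\ 2m^{\varepsilon}\Lambda(16\theta^2/\varepsilon)+3\ln m.$$
*The lower bound also holds for an attacker who may change signs arbitrarily and need only produce signs that, jointly with $x_H$, are within total variation distance $2m^{-2}$ of fair signs independent of $x_H$.*

Taking $\varepsilon=1/\ln m$ makes all losses polylogarithmic.

We first eliminate $H$. Given $x_H$, fix a faction vector $x^0$ consistent with it. The vector $(x_ix_i^0)$ is uniform among those constant on the components of $H$. Multiplying each $\sigma_e$ by $x_e^0$ therefore gives the model of Section II on $G/H$, and this operation preserves fair signs. We work on $G/H$ throughout the proof.

### A. The Attack

The following lemma extends the second-moment bound of Abbe and Boix [5] to higher moments.

**Lemma 2.** *Let $q\ge4$, $p=\min\{1,4q\theta^2\}$ and $\mu=\mathbb E[x_e\mid\sigma_A]$. Then $\|\mu\|_q^2\le\tau_p(e,A)$.*

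*Proof.* Write $\tau=\tau_p(e,A)$. A loop has $\tau=1$, so let $e=\{i,j\}$ with $i\ne j$. Call $g:\{\pm1\}^A\to\mathbb R$ *odd* if $g((x_ay_a)_{a\in A})=x_eg(y)$ for all $x$ and $y$. The function $\mu$ is odd.

An odd function is a combination of monomials $y^w=\prod_{a\in w}y_a$ in which $i$ and $j$ are exactly the nodes of odd degree in $w$. Every such $w$ contains a path from $i$ to $j$. This settles the case $p=1$, where either $\tau=1$ or $\mu=0$.

For $p<1$, let $\xi'$ be independent signs of mean $\sqrt p$, and let $\omega$ be a $p$-random subset of $A$. Consider the linear map
$$(\xi')^w\mapsto p^{-|w|/2}\,\mathbf 1[w\subseteq\omega].$$
It fixes constants and preserves inner products, which equal $p^{|w\triangle w'|/2}$ on both sides. The image of an odd function vanishes unless $\omega$ connects $i$ and $j$. By Cauchy–Schwarz,
$$\mathbb Eg(\xi')\le\sqrt\tau\,\|g(\xi')\|_2\qquad\text{for odd }g.\tag{1}$$

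Write $\xi_a=\xi'_a\zeta_a$, with independent signs $\zeta_a$ of mean $1/(2\sqrt q)$. The operator $Tg(\xi')=\mathbb E[g(\xi)\mid\xi']$ rescales monomials, so it preserves oddness. In the standardized bases, its adjoint multiplies degree-$d$ terms by $\varrho^d$, where $\varrho=\operatorname{corr}(\xi_a,\xi'_a)\le1/(2\sqrt q)$. Since $\theta\le1/4$, hypercontractivity and duality give $\|Tg\|_2\le\|g\|_{q/(q-1)}$.

Apply (1) to $Tg$ with $g=\operatorname{sgn}(\mu)|\mu|^{q-1}$:
$$\|\mu\|_q^q=\mathbb E[x_eg(\sigma_A)]=\mathbb Eg(\xi)=\mathbb E\,Tg(\xi')\le\sqrt\tau\,\|\mu\|_q^{q-1}.\qquad\square$$

*Proof of the upper bound.* Let $q=4/\varepsilon$ and $p=\min\{1,16\theta^2/\varepsilon\}$, and run Algorithm 1 on $N_p$. We use a sequential coupling, as in Marton [16], in the reverse of the tally order.

**Algorithm 2** Square-root attack

```
for i = m, ..., 1 do
    l_i  := min{1, m^ε · sqrt(t_i)}
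    μ_i  := E[ x(e_i) | original signs of A_{i+1} ]
    keep σ(e_i) with probability min{1, (1 − l_i)/(1 + θ·μ_i·σ(e_i))}
    otherwise remove it, unless the budget is exhausted
```

First ignore the budget. Call step $i$ *good* if $\theta|\mu_i|\le l_i$. Lemma 2 gives $\theta\|\mu_i\|_q\le\sqrt{t_i}$. By Markov's inequality, a step is bad with probability at most $m^{-\varepsilon q}=m^{-4}$.

Given the past, $\sigma_{e_i}=s$ has probability $(1+\theta\mu_is)/2$. A good step therefore publishes each sign with probability $(1-l_i)/2$ and removes the sign with probability $l_i$, whatever the past was. So the view can be coupled with a neutral view having independent removal probabilities $l_i$, and the two agree except with probability $m^{-3}$.

The number $X$ of removals in this neutral view satisfies $\mathbb Ee^X\le e^{2\sum l_i}$. It exceeds $2m^\varepsilon\Lambda(p)+3\ln m$ with probability at most $m^{-3}$. The total error is at most $2m^{-3}\le m^{-2}$. □

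### B. The Lower Bound

Replacing removed signs by fair coins shows that any attack with budget $k$ covered by Theorem 1 yields the following property.

$(\ast)$ The vector $\sigma$ can be coupled with fair signs so that, with probability at least $1-2m^{-2}$, they differ on at most $k$ links.

The main step turns $(\ast)$ into an inequality for every subnetwork.

**Lemma 3.** *Assume $(\ast)$ and let $C_0=2304$. For all $0<p\le\theta^2$ and all non-empty $A\subseteq E$,*
$$N_{p/C_0}(A)^3\le C(k+1)^2\,t_p(A)\,N_p(A).$$

*Proof.* Let $a=\sqrt{p/32}$. Let $\gamma_1$ be the law on $[-1,1]$ with density proportional to $e^{-z^2/2}$, and let $\gamma=\gamma_1^{\otimes A}$. Replace each sign $\sigma_e$, $e\in A$, by a sample $Z_e$ with density $1+(a/\theta)\sigma_ez/2$ with respect to $\gamma_1$. The density of $Z$ with respect to $\gamma$ is the smooth positive function
$$f(z)=\mathbb E_x\prod_{e\in A}(1+ax_ez_e/2).$$
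The same replacement turns fair signs into a sample of $\gamma$. Put $I=\mathbb E\ln f(Z)$ and $s_e=\partial_e\ln f(Z)$.

*Step 1: the coupling bounds $I$.* We adapt the HWI argument of Otto and Villani [17] to the strictly convex norm $\|h\|=|h|_1+|h|_2$. Using the same sample wherever the signs in $(\ast)$ agree couples $Z$ with $Z'\sim\gamma$ so that $\mathbb E\|Z-Z'\|^2\le16(k^2+2)$. Now take instead the optimal coupling given by displacement convexity, and put $h=Z-Z'$. By optimality, $\mathbb E|h|_1\le6(k+1)$.

On the cube, relative entropy with respect to $\gamma$ is half the second moment minus the differential entropy, plus a constant. Let $\nu_\lambda$ be the law of $Z-\lambda h$. Then
$$\mathbb E\ln f(Z-\lambda h)\le D(\nu_\lambda\|\gamma)\le(1-\lambda)I-\tfrac12\lambda(1-\lambda)\,\mathbb E|h|_2^2,$$
where the first inequality is $D(\nu_\lambda\|f\gamma)\ge0$. The outer expressions agree at $\lambda=0$. Comparing their derivatives there gives
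$$I\le\sum_e\mathbb E\big[s_eh_e-h_e^2/2\big].$$
For all real $s,h$ and $\delta>0$,
$$sh-h^2/2\le\delta|h|+(|s|-\delta)_+^2/2\le\delta|h|+s^4/\delta^2.$$
Summing and optimizing over $\delta$ yields
$$I^3\le C(k+1)^2\sum_e\mathbb Es_e^4.\tag{2}$$

*Step 2: the tallies bound the fourth moments.* Let $\mu_e=\mathbb E[x_e\mid Z_{A\setminus e}]$. Then
$$s_e=\frac{a\mu_e/2}{1+a\mu_eZ_e/2},\qquad\text{so}\qquad|s_e|\le a|\mu_e|.$$
The vector $Z$ can also be generated from signs of signal $a$. Conditional Jensen and Lemma 2 with $q=4$ therefore give $\mathbb Es_e^4\le t_{p/2}(e,A)^2$.

The derivative of $N_p(A)$ in $p$ is $\sum_e\tau_p(e,A\setminus e)$, which is non-decreasing. Integrating it from $p/2$ to $p$ shows that $\sum_et_{p/2}(e,A)\le N_p(A)$. Hence
$$\sum_e\mathbb Es_e^4\le t_p(A)N_p(A).\tag{3}$$

*Step 3: the cycle rank bounds $I$ from below.* We replace the observations one at a time, a technique used in [5], [6]. An *erasure observation* reveals $x_e$ with probability $p'=a^2/72=p/C_0$ and otherwise reveals nothing.

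Give each link either kind of observation. Consider the relative entropy of all observations with respect to the law they would have if the $x_e$ were independent and fair. By the chain rule, this is the same quantity for $A\setminus e$, plus the expected conditional relative entropy of the observation at $e$.

Let $\mu$ be the mean of $x_e$ given the other observations. For $Z_e$, Pinsker's inequality bounds the conditional term below by $a^2\mu^2(\int|z|\,d\gamma_1)^2/8\ge p'\mu^2$, since $\int|z|\,d\gamma_1\ge1/3$. For an erasure observation the term is at most $p'\mu^2$. Thus no replacement increases the relative entropy.

When all observations are erasures, the revealed values are uniform subject to one parity constraint per independent cycle. Therefore $I\ge(\ln2)N_{p/C_0}(A)$. Together with (2) and (3), this proves the lemma. □

The two sides of Lemma 3 use different densities. We deal with this by iterating the lemma.

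*Proof of the lower bound.* Let $R(p)$ be the least $R$ such that $N_p(A)\le R\sqrt{t_p(A)}$ for all non-empty $A$. Since $N_p(A)\le m\,t_p(A)$ and $t_p(A)\le1$, we have $R(p)\le m$.

Fix $p\le\theta^2$, and let $A_j$ be the sets of Algorithm 1 for $N_p$. Lemmas 1 and 3 give
$$N_{p/C_0}(A_j)\le M/j\quad(j\ge1),\qquad M=C(k+1)^{2/3}R(p)^{4/3}.$$
Take any $A$ and put $t=t_{p/C_0}(A)$. If $t=0$, then $N_{p/C_0}(A)=0$. Otherwise, taking $e_1,\dots,e_{j-1}$ out of $A$ shows that
$$N_{p/C_0}(A)\le(j-1)t+M/j.$$
With $j=\max\{1,\lceil\sqrt{M/t}\,\rceil\}$, the right side is at most $2\sqrt{Mt}$. Hence, for an absolute constant $C_1\ge1$,
$$R(p/C_0)\le C_1(k+1)^{1/3}R(p)^{2/3}.$$

The function $\rho(p)=R(p)/(C_1^3(k+1))$ thus satisfies $\rho(p/C_0)\le\rho(p)^{2/3}$ and $\rho\le m$. After $r=\lceil\log_{3/2}(1/\varepsilon)\rceil$ iterations, we get $\rho(p)\le m^\varepsilon$ for every $p\le\theta^2/C_0^r$. As $\log_{3/2}C_0<20$, this range includes all $p\le\varepsilon^{20}\theta^2/C_0$. For these $p$, Lemma 1 gives $\Lambda(p)\le C(k+1)m^\varepsilon\ln m$. □

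The bound carries over to hiding alone, minus the cost of neutralizing the network without targets.

**Corollary 1.** *Suppose that an attack with budget $k$ makes $(x_H,\text{view})$ lie within total variation distance $m^{-2}$ of the product of its marginals. Then $k+\kappa(G,\emptyset,\theta)$ is at least the lower bound of Theorem 1.*

*Proof.* Draw $\sigma'$ from the conditional law of $\sigma$ given only the view. It has the law of $\sigma$, differs from $\sigma$ on at most $k$ links, and is within $m^{-2}$ of being independent of $x_H$. Neutralize $\sigma'$ with the empty target set and fill the gaps with fair coins. The last sentence of Theorem 1 applies to the result. □

## VI. The Cost of Hiding One Sign

We turn to Problem 2. Call the nodes other than $u$ and $v$ *inner*, and discard isolated ones. In this section we assume, for a sufficiently small absolute constant $c_0$ and some $\Delta\ge1$, that
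$$\text{every inner node has degree at most }\Delta,\qquad\theta^2\Delta\ln m\le c_0.\tag{4}$$
The degrees of $u$ and $v$ are unrestricted. At most $m\Delta^{L-1}$ walks of length $L$ contribute to $K_\beta$, so all the Katz sums below converge.

### A. An Attack on All Predictors

**Theorem 2.** *Under (4), there is an attack with budget $C\Lambda^*(400\theta^2)\ln m$ under which every predictor of $x_ux_v$ errs with probability at least $2/5$.*

Let $P$ and $Q$ be the laws of $\sigma$ given $(x_u,x_v)=(1,1)$ and $(1,-1)$, respectively. By symmetry, these are the laws given the two values of the secret. Let $\mathcal D(A)=D(P_A\|Q_A)$ be the relative entropy of their marginals on $A$.

**Lemma 4.** *Under (4), $\mathcal D(A)\le K_{4\theta^2}(A)$.*

*Proof.* Generate $\sigma$ from signs of signal $1/2$ by multiplying them by independent noise of mean $2\theta$. On one bit, this noise multiplies relative entropy by at most $4\theta^2$ [18]. Revealing the bit with probability $4\theta^2$ multiplies it by exactly that factor. Replace one operation by the other, link by link, using the chain rule as in [6]. This bounds $\mathcal D(A)$ by the expected relative entropy, at signal $1/2$, on a $4\theta^2$-random subset $\omega$ of $A$.

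Take a minimum $u$–$v$ cut of $\omega$. Negating the factions on the side of $v$ shows that the second law arises from the first by negating the noise on the cut. By data processing, each link of the cut contributes at most $\frac12\ln3<1$. By Menger's theorem, the size of the cut is at most the number of $u$–$v$ paths in $\omega$. That number has mean at most $K_{4\theta^2}(A)$. □

**Lemma 5.** *Assume (4), and let $B=E\setminus A$. With $P$-probability at least $1-1/m$, the signs $\sigma_A$ have the following property. Every law $\nu'$ on $\{\pm1\}^B$ can be coupled with $\nu=Q(\cdot\mid\sigma_A)$ at expected Hamming distance at most $\sqrt{|B|\,D(\nu'\|\nu)}$.*

*Proof.* Under $Q(\cdot\mid\sigma_A)$, the inner factions have probabilities proportional to $\exp(x^\top Jx/2+b^\top x)$ for some vector $b$. Here $J_{ij}$ is $\operatorname{artanh}\theta$ times the sum of the signs of the links of $A$ between $i$ and $j$.

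Under $P$, given the factions, the mean of $J$ has operator norm at most $2\theta^2\Delta\le1/8$. By the matrix Hoeffding inequality [19], $J$ deviates from this mean by $1/8$ or more with probability at most $4m\exp(-c/(\theta^2\Delta))\le1/m$. We may therefore assume $\|J\|_{\rm op}<1/4$.

We use the decomposition of Bauerschmidt and Bodineau [20]. Let $M=J+I/4$, so that $0\prec M\prec I/2$. Given $x$, draw a Gaussian vector $\varphi$ with mean $Mx$ and covariance $M$. Given $\varphi$, the factions are independent with means $\tanh(\varphi_i+b_i)$. The density of $\varphi$ is proportional to
$$\exp(-\varphi^\top M^{-1}\varphi/2)\prod_i\cosh(\varphi_i+b_i),$$
whose negative logarithm has Hessian at least $I$.

Let $g$ be a Hamming 1-Lipschitz function of $\sigma_B$, and let $d_i$ be the degree of inner node $i$ in $B$. There are three sources of randomness.

- Given $x$, the function $g$ has variance proxy $|B|/4$.
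- Changing $x_i$ changes $\mathbb E[g\mid x]$ by at most $\theta d_i$. Given $\varphi$, this expectation has variance proxy $\theta^2\sum d_i^2/4$.
- The partial derivatives of $\mathbb E[g\mid\varphi]$ are at most $\theta d_i/2$ in absolute value, so it too has variance proxy $\theta^2\sum d_i^2/4$.

These proxies add. Since $\sum d_i^2\le2\Delta|B|$, their sum is at most $|B|/2$. The coupling result of Section II completes the proof. □

*Proof of Theorem 2.* Run Algorithm 1 on $K_\beta$ with $\beta=400\theta^2$. Write $r_i=K_\beta(A_i)$ and $\Lambda^*=\Lambda^*(\beta)$. Lemma 4 gives $\mathcal D(A_i)\le r_i/100$.

Let $n$ be the first index with $r_n\le2$. For $i<n$,
$$r_i/2\le r_i-1\le\sum_{j\ge i:\,r_j>1}t_j\le\sqrt{t_i}\,\Lambda^*,\qquad i\sqrt{t_i}\le\Lambda^*.$$
Hence $ir_i\le2(\Lambda^*)^2$. In particular, $\Lambda^*\ge1$ if $n>1$.

Let $\Pi_i$ be the law that draws $\sigma_{A_i}$ from $P$ and the other signs from $Q(\cdot\mid\sigma_{A_i})$. Then $\Pi_1=P$. By Pinsker's inequality, $\Pi_n$ is within total variation distance $1/10$ of $Q$.

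For $i<n$, let $j=\min\{2i,n\}$. The laws $\Pi_i$ and $\Pi_j$ have the same marginal on $A_j$, and fewer than $2i$ links lie outside $A_j$. Their expected conditional relative entropy given $\sigma_{A_j}$ is $\mathcal D(A_i)-\mathcal D(A_j)\le r_i$. By Lemma 5 and Jensen's inequality, they can be coupled at expected distance at most $\sqrt{2ir_i}+1\le3\Lambda^*$. The added $1$ pays for the exceptional event in the lemma.

Compose these couplings for $i=1,2,4,\dots$ and apply Markov's inequality. We obtain a coupling of $P$ and $Q$ in which, with probability at least $4/5$, the samples differ on at most $k=30\Lambda^*(1+\log_2m)$ links.

The attacker samples the partner of $\sigma$ in this coupling. If the two differ on at most $k$ links, it removes the signs of those links. The views under the two secrets then coincide with probability at least $4/5$. □

### B. A Robust Signed Katz Predictor

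**Theorem 3.** *Assume (4). Let $\beta=c\theta^2/\ln^6m$ for a sufficiently small $c$, and suppose that $K_\beta(E)>1$. There is a randomized polynomial-time predictor of $x_ux_v$ that errs with probability at most $1/m$ against every attack that removes or flips at most $\Lambda^*(\beta)$ signs.*

*Proof.* The predictor selects one term of the Signed Katz series on a subnetwork and evaluates it with a linear program.

*Step 1: choosing the term.* By Lemma 1, some set $A=A_i$ of Algorithm 1 has $K=K_\beta(A)>1$ and largest tally $t$ satisfying
$$\Lambda^*(\beta)\le4(K/\sqrt t)\ln m.\tag{5}$$
Choose $L\ge1$ such that the walks of length $L$ contribute at least $2^{-L}K$ to $K$. They contribute at most $m4^{-L}$, so $L\le\log_2m$. Put
$$a=\theta/L,\qquad\Xi=a^2/\beta,\qquad q=5\ln m,\qquad\Gamma=(81q)^{L/2}.$$
For small $c$ we have $\sqrt\Xi\ge16200\,q\ln m$.

Each sign can be split into $L$ signs $\sigma_e^1,\dots,\sigma_e^L$ of signal $a$ that are independent given $x$. Let $\nu_\pm$ be their desired joint law when $x_e=\pm1$, and sample from
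$$\frac{\nu_++\nu_-}2+\sigma_e\frac{\nu_+-\nu_-}{2\theta}.$$
This is a probability law because $\tanh(L\operatorname{artanh}a)\le\theta$. Its average over the noise is $\nu_{x_e}$.

Let $V_0=\{u\}$ and $V_L=\{v\}$, and let $V_r$ be the set of inner nodes for $0<r<L$. Define the $V_r\times V_{r-1}$ matrix $B_r$ by $B_r(j,i)=a\sum\sigma_e^r$, summing over the links $e\in A$ between $i$ and $j$. The forward and backward scores are
$$f_0=1,\quad f_r=B_rf_{r-1},\qquad g_L=1,\quad g_{r-1}=B_r^\top g_r.$$
Let $w_r$ and $w'_r$ be the means of $f_r$ and $g_r$ when all factions equal $1$. They count walks with weight $a^2$ per step. In particular, $S=w_L(v)\ge(\Xi/2)^LK$.

*Step 2: the unattacked scores.* We claim that, with probability at least $1-1/m$,
$$|f_r(j)|\le\Gamma\sqrt{w_r(j)}\ \ (r<L),\qquad|g_r(j)|\le\Gamma\sqrt{w'_r(j)}\ \ (r\ge1),\qquad|f_L-x_ux_vS|\le\Gamma\sqrt S.\tag{6}$$
Changing the factions only multiplies these scores by signs, so assume that all factions equal $1$.

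Khintchine's inequality and symmetrization give $\|\sum_ec_e(\sigma_e^r-a)\|_q\le2\sqrt q\,|c|_2$ for fixed coefficients $c_e$. For an inner node $j$, condition on $f_{r-1}$ and split $f_r(j)$ into its mean and its fluctuation. Minkowski's inequality and Cauchy–Schwarz yield
$$\|f_r(j)\|_q^2\le(a\sqrt\Delta+2\sqrt q)^2\,a^2\sum_{e=\{i,j\}}\|f_{r-1}(i)\|_q^2.$$
By induction, $\|f_r(j)\|_q^2\le(9q)^rw_r(j)$ for $r<L$. The backward scores satisfy the symmetric bound.

Next, we have the telescoping identity
$$f_L-S=\sum_r(w'_r)^\top(B_r-\mathbb EB_r)f_{r-1}.$$
Each link occurs in $B_r$ in at most two directions, and $w'_r(j)\le(a^2\Delta)^{L-r}\le1$. So the squared $L^q$ norm of term $r$ is at most
$$8q(9q)^{r-1}\sum_{e:\,i\to j}a^2w_{r-1}(i)w'_r(j)=8q(9q)^{r-1}S.$$
Thus $\|f_L-S\|_q\le L(9q)^{L/2}\sqrt S$. By Markov's inequality, each bound in (6) fails with probability at most $e^{-q}=m^{-5}$. There are at most $m^4$ bounds, which proves the claim.

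*Step 3: the linear program.* The defender builds matrices $\widehat B_r$ from the view, using $0$ for removed signs. On untouched links we couple these with $B_r$. The defender then solves
$$\begin{aligned}\text{minimize}\quad&\sum_{r=1}^L\sum_{j\in V_r}\Gamma\sqrt{w'_r(j)}\;\big|y_r(j)-(\widehat B_ry_{r-1})(j)\big|\\ \text{subject to}\quad&y_0=1,\qquad|y_r(j)|\le\Gamma\sqrt{w_r(j)}\quad(0<r<L),\end{aligned}$$
and outputs the sign of $y_L$. The Katz sums are obtained by solving linear systems, and $2^L\le m$, so the predictor runs in polynomial time.

Assume (6), and suppose that $k\le\Lambda^*(\beta)$ links were touched. For a link of $A$ traversed from $i$ to $j$, the product $a^2w_{r-1}(i)w'_r(j)$ weighs only walks that use this link. It is therefore at most $\Xi^Lt$. It follows that, for every feasible $y$, replacing $\widehat B_r$ by $B_r$ changes the objective by at most
$$\eta=4kL\Gamma^2\sqrt{\Xi^Lt}.$$

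The scores $f$ are feasible and have objective $0$ with the matrices $B_r$. The defender's optimum therefore has objective at most $2\eta$ with those matrices. By the bounds on $g_r$ in (6),
$$|y_L-f_L|=\Big|\sum_rg_r^\top(y_r-B_ry_{r-1})\Big|\le2\eta.$$
Our bound on $\Xi$ gives $\Gamma\sqrt S\le S/2$. With (5), it also gives
$$\frac{2\eta}S\le32L\ln m\,\Big(\frac{162q}{\sqrt\Xi}\Big)^L<\frac12.$$
Hence $|y_L-x_ux_vS|<S$, and the predicted sign is correct. □

As an illustration, let $u$ have $n$ neighbors, each joined to $v$ by its own $d\ge2$ disjoint paths of length two. The first $n$ Katz tallies are of order $d\beta^3$, and the others vanish. Suppose that (4) holds and that $nd\theta^6$ exceeds a sufficiently large polylogarithm of $m$. Theorems 2 and 3 then show that hiding the sign costs $n\theta^3\sqrt d$, up to polylogarithmic factors. By comparison, the Signed Common Neighborhood score is already zero without any attack, while cutting all paths between $u$ and $v$ costs $n$.
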